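# Approximation of Fixed Points of Quasi-Bregman Nonexpansive Mappings in Banach Spaces: When Errors Replace Closedness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Mann-type hybrid algorithm with errors of Chen, Wan, Yuan, and Zheng converges for weak Bregman relatively nonexpansive mappings, that is, under a closedness condition. We ask whether the errors can take the place of this condition. Under the usual assumptions on the Legendre function $f$, errors that vanish slowly enough in every open cone force strong convergence to the Bregman-nearest fixed point. This holds for all positive parameters and every quasi-Bregman nonexpansive self-mapping of the space whose fixed point set has nonempty interior. For $f=\|\cdot\|^q/q$ on an infinite-dimensional Hilbert space ($q=2$) or on $L_p[0,1]$ ($1<p<\infty$, $q=\max\{2,p\}$), a null sequence of errors has this property if and only if $\sum_{e_n\in K}\|e_n\|^q=\infty$ for every open cone $K$. For cofinite $f$, errors dominated by a nonincreasing $q$-summable sequence fail whenever $\ell_q$ is finitely representable in the space. For cofinite $f$ on a separable space, the fixed point sets for which some error sequence makes closedness unnecessary are exactly the closed convex sets with nonempty interior and the closed hyperplanes.

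## 1. Introduction

In what follows, $E\ne\{0\}$ is a real reflexive Banach space with dual $E^*$, and $B(x,r)$ is the closed ball with center $x$ and radius $r$. For a Gâteaux differentiable convex function $f:E\to\mathbb R$, we write $f^*$ for its Fenchel conjugate, $D_f$ for the distance of Bregman [1], and $\operatorname{proj}^f_G$ for the Bregman projection onto $G$ (see Section 2).

The fixed point set of $T:E\to E$ is $F(T)$. The set $\widetilde F(T)$ consists of the strong limits of sequences $\{x_n\}$ with $\|Tx_n-x_n\|\to0$. We refer to the equality $\widetilde F(T)=F(T)$ as *closedness*.

Nakajo and Takahashi [2] approximated fixed points of nonexpansive mappings in Hilbert spaces by projecting the starting point onto outer approximations of $F(T)$. Matsushita and Takahashi [3] carried this hybrid method over to relatively nonexpansive mappings in Banach spaces. Versions with nested sets were given by Takahashi, Takeuchi, and Kubota [4] and by Su, Wang, and Shang [5]. Reich and Sabach [6] worked with Bregman distances and allowed the mapping to be evaluated at a perturbed point $x_n+e_n$.

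Chen, Wan, Yuan, and Zheng [7] introduced weak Bregman relatively nonexpansive mappings and studied a Mann-type algorithm which, on the whole space, reads as follows (see Remark 2.7):

$$
\begin{aligned}
&x_0\in E,\qquad P_0=E,\qquad v_n=x_n+e_n,\\
&y_n=\nabla f^*\big(\theta_n\nabla f(Tv_n)+(1-\theta_n)\nabla f(v_n)\big),\\
&P_{n+1}=\{z\in P_n: D_f(z,y_n)\le D_f(z,v_n)\},\\
&x_{n+1}=\operatorname{proj}^f_{P_{n+1}}x_0,\qquad n\ge0 .
\end{aligned}\tag{1.1}
$$

They obtained $x_n\to\operatorname{proj}^f_{F(T)}x_0$ when $e_n\to0$ and $\liminf\theta_n>0$. Closedness is part of their definition. It is also assumed by Bauschke, Chen, and Wang [8, 9], under the name of fixed-point closedness. Work on nonsummable errors, such as [10, 11], concerns how much error these methods can tolerate.

Closedness cannot simply be deleted. On $\mathbb R$, let $f(x)=x^2/2$, and put $Tx=x/2$ for $x<0$ and $Tx=\max\{x,1\}$ for $x\ge0$. With $x_0=-1$, $\theta_n=1$ and $e_n=0$, the iterates $x_n=-(3/4)^n$ tend to $0\notin F(T)$. However, the errors $e_n=1/(n+1)$ carry the iterates past $0$. This suggests the following question.

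> *Can the errors in (1.1), chosen once and without knowledge of $T$, replace closedness? If so, which errors do this, and for which fixed point sets?*

Theorem 3.1 gives a divergence condition on the errors under which (1.1) converges, for all $\theta_n\in(0,1]$, on a class of mappings that we call locally pointed. This class contains the weak Bregman relatively nonexpansive mappings and all quasi-Bregman nonexpansive mappings with $\operatorname{int}F(T)\neq\emptyset$. Theorem 3.3 shows that the condition is necessary in infinite-dimensional Hilbert spaces and in $L_p[0,1]$, for the natural power of the norm. For cofinite $f$, Theorem 3.4 derives an obstruction from the finite-dimensional subspaces of $E$, and Theorem 3.7 determines the admissible fixed point sets when $E$ is separable.

The closest earlier results without closedness that we know are the overrelaxed methods of Polyak [12], Crombez [13], Bauschke, Wang, Wang, and Xu [14], and Kolobov, Reich, and Zalas [15], in Euclidean and Hilbert spaces. The idea of combining an interior point with a divergent series comes from these works; see Remark 3.2. Our counterexamples use the resisting-oracle technique of Nemirovski and Yudin [16]. For the use of almost Euclidean subspaces in such arguments, see [17].

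## 2. Preliminaries

We make the same standing assumption as [7].

**(A)** The function $f:E\to\mathbb R$ is Legendre, and it is bounded, uniformly Fréchet differentiable, and totally convex on bounded sets.

Thus $\nabla f$ is bounded on bounded sets and maps $E$ bijectively onto the convex set $\operatorname{int}\operatorname{dom}f^*$. On this set $f^*$ is continuous and strictly convex, and $\nabla f^*=(\nabla f)^{-1}$ [18]. We call $f$ *cofinite* if $\operatorname{dom}f^*=E^*$. This is assumed only where stated.

The Bregman distance is
$$
D_f(z,y)=f(z)-f(y)-\langle\nabla f(y),z-y\rangle=f(z)+f^*(\nabla f(y))-\langle\nabla f(y),z\rangle. \tag{2.1}
$$
It satisfies the three point identity
$$
D_f(z,y)=D_f(z,v)+D_f(v,y)-\langle\nabla f(y)-\nabla f(v),z-v\rangle. \tag{2.2}
$$
For a nonempty closed convex set $G$, the point $\hat x=\operatorname{proj}^f_Gx$ is the unique minimizer of $D_f(\cdot,x)$ on $G$. By [19, Corollary 4.4],
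$$
D_f(z,\hat x)+D_f(\hat x,x)\le D_f(z,x),\qquad z\in G. \tag{2.3}
$$
Put
$$
H(v,y)=\{z:D_f(z,y)\le D_f(z,v)\}=\{z:\langle\nabla f(y)-\nabla f(v),z-v\rangle\ge D_f(v,y)\}. \tag{2.4}
$$
This set is $E$ if $y=v$ and a closed half-space otherwise. By (2.1) and the convexity of $f^*$,
$$
H(v,w)\subset H\big(v,\nabla f^*(\theta\nabla f(w)+(1-\theta)\nabla f(v))\big),\qquad 0\le\theta\le1. \tag{2.5}
$$

For a nonempty bounded set $B$, the modulus of total convexity is
$$
\nu_f(B,t)=\inf\{D_f(y,x):x\in B,\ \|y-x\|=t\}.
$$
It is positive for $t>0$ by (A), and $\nu_f(B,t)/t$ is nondecreasing by convexity. In particular, the sublevel sets of $D_f(\cdot,x)$ are bounded.

We call $f$ *$q$-convex* if each bounded $B$ admits $c>0$ with $\nu_f(B,t)\ge ct^q$ for $0\le t\le1$. If $E$ is uniformly smooth and has modulus of convexity of power type $q$, then $\|\cdot\|^2/2$ and $\|\cdot\|^q/q$ satisfy (A), are cofinite, and are $q$-convex [20, 21]. This applies to Hilbert spaces with $q=2$, and to $\ell_p$ and $L_p$, $1<p<\infty$, with $q=\max\{2,p\}$.

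**Definition 2.1** (see [7]). A mapping $T:E\to E$ is *quasi-Bregman nonexpansive* if $\emptyset\ne F(T)\subset H(x,Tx)$ for all $x$. It is *weak Bregman relatively nonexpansive* if, in addition, $\widetilde F(T)=F(T)$.

In either case $F(T)$ is closed and convex [7, Proposition 2.17]. We write
$$
a_T(x)=\nabla f(Tx)-\nabla f(x).
$$
Closedness restricts the length of this vector. The next notion restricts only its direction.

**Definition 2.2.** A quasi-Bregman nonexpansive mapping $T$ is *locally pointed* if every $\omega\notin F(T)$ admits a neighborhood $U$ and a vector $u\in E$ such that
$$
\langle a_T(x),u\rangle\ge\|a_T(x)\|,\qquad x\in U.
$$

**Lemma 2.3.** *For every nonempty bounded $B$ and $\varepsilon>0$, there is $c>0$ such that*
$$
D_f(x,y)\ge c\|\nabla f(y)-\nabla f(x)\|\ge c^2\qquad\text{whenever }x\in B,\ \|y-x\|\ge\varepsilon .
$$

*Proof.* Let $a=\nabla f(y)-\nabla f(x)$ and $m=\nu_f(B,\varepsilon)/\varepsilon$. Since $\langle a,y-x\rangle\ge D_f(y,x)\ge m\|y-x\|$, we have $\|a\|\ge m$.

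Uniform Fréchet differentiability gives $s>0$ with $D_f(x+h,x)\le sm/2$ for all $x\in B$ and $\|h\|=s$. Apply (2.2) with $z=x+h$ and $v=x$, and take the supremum over $h$. This yields $D_f(x,y)\ge s\|a\|-sm/2\ge s\|a\|/2$. Take $c=\min\{m,s/2\}$. ∎

**Proposition 2.4.** *A quasi-Bregman nonexpansive mapping $T$ is locally pointed in each of the following cases:*

(i) $\widetilde F(T)=F(T)$;

(ii) $\operatorname{int}F(T)\ne\emptyset$;

(iii) *$F(T)$ is a closed hyperplane.*

*Proof.* Let $\omega\notin F(T)$. By (2.4),
$$
\langle a_T(x),z-x\rangle\ge D_f(x,Tx)\ge0,\qquad z\in F(T),\ x\in E. \tag{2.6}
$$
In cases (i) and (ii), there are $\bar z\in F(T)$ and $c>0$ such that $\langle a_T(x),\bar z-x\rangle\ge c\|a_T(x)\|$ for $x$ near $\omega$. In case (i), this follows from (2.6) and Lemma 2.3, because $\|Tx-x\|$ is bounded away from zero near $\omega$. In case (ii), minimize the left side of (2.6) over a ball $B(\bar z,c)\subset F(T)$. In both cases, $u=2(\bar z-\omega)/c$ works once we also require $\|x-\omega\|\le c/2$.

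In case (iii), write $F(T)=\{z:\langle\xi,z\rangle=s\}$. Then (2.6) forces $a_T(x)=\lambda(x)\xi$ with $\lambda(x)(s-\langle\xi,x\rangle)\ge0$. Hence $\lambda$ has constant sign near $\omega$. Choose $u$ with $\langle\xi,u\rangle=\pm\|\xi\|$, according to that sign. ∎

**Example 2.5.** Let $E$ be a Hilbert space, $f=\|\cdot\|^2/2$, and $Tx=(1-r(x))x$ with arbitrary $r:E\to(0,1]$. Then $F(T)=\{0\}$, and $T$ is locally pointed with $u=-2\omega/\|\omega\|$. Take $r(x)=1/k$ when $\|x\|=j/k$ in lowest terms, and $r(x)=1$ when $\|x\|$ is irrational. For this choice, $\widetilde F(T)=E$.

The following lemma allows us to prescribe the half-spaces in (1.1).

**Lemma 2.6.** *Let $f$ be cofinite. For every closed half-space $H$ and $v\notin H$, there is $y\ne v$ with $H(v,y)=H$.*

*Proof.* Write $H=\{z:\langle a,z\rangle\ge s\}$ with $a\neq0$. For $\lambda>0$, let $y_\lambda=\nabla f^*(\nabla f(v)+\lambda a)$. By (2.1),
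$$
H(v,y_\lambda)=\{z:\langle a,z\rangle\ge\eta(\lambda)\},\qquad 
\eta(\lambda)=\frac{f^*(\nabla f(v)+\lambda a)-f^*(\nabla f(v))}{\lambda}.
$$
The function $\eta$ is continuous, and $\eta(0+)=\langle a,v\rangle<s$. The definition of $f^*$ gives $\liminf_{\lambda\to\infty}\eta(\lambda)\ge\langle a,x\rangle$ for every $x$, so $\eta(\lambda)\to\infty$. Hence $\eta$ takes the value $s$. ∎

**Remark 2.7.** Algorithm (3.1) of [7], with $C=E$, becomes (1.1) on setting $\theta_n=(1-\alpha_n)\beta_n$. Its additional constraints $\langle\nabla f(x_0)-\nabla f(x_n),z-x_n\rangle\le0$ hold automatically on $P_n$. We use the general formula for the cut also at $n=0$, where [7] writes $x_0$ for $x_0+e_0$. Since $v_n$ enters the cut, the errors are known to the algorithm and may be introduced deliberately.

The next lemma isolates the part of the proof of [7, Theorem 3.1] that does not use closedness.

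**Lemma 2.8.** *Let $T$ be quasi-Bregman nonexpansive. For arbitrary $e_n\in E$ and $\theta_n\in(0,1]$, algorithm (1.1) is well defined, $\sum_nD_f(x_{n+1},x_n)<\infty$, and*
$$
x_n\to\omega:=\operatorname{proj}^f_{P}x_0,\qquad\text{where } P=\bigcap_nP_n\supset F(T).
$$
*In particular, if $\omega\in F(T)$, then $\omega=\operatorname{proj}^f_{F(T)}x_0$.*

*Proof.* By (2.5), each closed convex set $P_n$ contains $F(T)$. Hence $D_f(x_n,x_0)$ is nondecreasing and bounded, and $B=\{x_n:n\ge0\}$ is bounded. For $m>n$, (2.3) gives
$$
\nu_f(B,\|x_m-x_n\|)\le D_f(x_m,x_n)\le D_f(x_m,x_0)-D_f(x_n,x_0).
$$
So the series converges and $\{x_n\}$ is a Cauchy sequence. Its limit lies in $P$, and it minimizes $D_f(\cdot,x_0)$ there because $P\subset P_n$ for all $n$. ∎

## 3. Main Results

An *open cone* is a nonempty open set $K\subset E$ with $tK=K$ for all $t>0$. We call a sequence $e_n\to0$ *universal* if (1.1) converges strongly to $\operatorname{proj}^f_{F(T)}x_0$ for every quasi-Bregman nonexpansive $T:E\to E$ with $\operatorname{int}F(T)\ne\emptyset$, every $x_0$, and all $\theta_n\in(0,1]$.

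**Theorem 3.1.** *Let $f$ satisfy (A). Let $e_n\to0$, and suppose that*
$$
\sum_{n:\,e_n\in K}\nu_f(B,c\|e_n\|)=\infty \tag{3.1}
$$
*for every open cone $K$, every nonempty bounded set $B$, and every $c>0$. Then, for every locally pointed $T:E\to E$, every $x_0\in E$, and all $\theta_n\in(0,1]$, both $\{x_n\}$ and $\{y_n\}$ in (1.1) converge strongly to $\operatorname{proj}^f_{F(T)}x_0$. In particular, $\{e_n\}$ is universal. Such sequences exist whenever $E$ is separable.*

*Proof.* By Lemma 2.8, $x_n\to\omega$, and hence $v_n\to\omega$. Firstly, we show that $\omega\in F(T)$.

Suppose otherwise, and take $U$ and $u$ from Definition 2.2, with $U\cap F(T)=\emptyset$. Put
$$
K=\{th:t>0,\ \|h-u\|<1/2\},\qquad c=(2\|u\|+1)^{-1}.
$$
For $x\in U$ and $e=th\in K$, we have $a_T(x)\ne0$ and
$$
\langle a_T(x),e\rangle\ge\tfrac t2\|a_T(x)\|\ge c\|a_T(x)\|\,\|e\|.
$$
Now $\nabla f(y_n)-\nabla f(v_n)=\theta_na_T(v_n)$ and $x_{n+1}\in H(v_n,y_n)$. Since $\theta_n>0$, (2.4) gives $\langle a_T(v_n),x_{n+1}-v_n\rangle\ge0$. Therefore, for all large $n$ with $e_n\in K$,
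$$
\langle a_T(v_n),x_{n+1}-x_n\rangle\ge\langle a_T(v_n),e_n\rangle\ge c\|a_T(v_n)\|\,\|e_n\|.
$$
For these $n$ we obtain $\|x_{n+1}-x_n\|\ge c\|e_n\|$, and so
$$
D_f(x_{n+1},x_n)\ge\nu_f(B,c\|e_n\|),\qquad B=\{x_k:k\ge0\}.
$$
By (3.1), this contradicts Lemma 2.8. Thus $\omega=\operatorname{proj}^f_{F(T)}x_0$.

Secondly, $D_f(\omega,y_n)\le D_f(\omega,v_n)\to0$. Lemma 2.3 with $B=\{\omega\}$ gives $y_n\to\omega$. Universality follows from Proposition 2.4(ii).

Finally, let $\{d_i\}_{i\ge1}$ be dense in the unit sphere. For $k=1,2,\dots$ in turn, list each of $d_1/k,\dots,d_k/k$ exactly $N_k$ times, where $N_k\,\nu_f(B(0,k),k^{-2})\ge1$. Every open cone contains some $d_i$. Hence every sufficiently late stage contributes at least $1$ to the sum in (3.1). ∎

For comparison, we recall a special case of a result of Bauschke, Wang, Wang, and Xu. A *cutter* on a Hilbert space is a mapping with $F(T)\neq\emptyset$ and $\langle z-Tx,x-Tx\rangle\le0$ for all $x$ and all $z\in F(T)$.

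**Theorem BWWX** (see [14]). *Let $T$ be a cutter on a Hilbert space with $\operatorname{int}F(T)\ne\emptyset$. Let $r_n>0$, $r_n\to0$, and $\sum r_n=\infty$. Then the iteration*
$$
x_{n+1}=Tx_n+r_n\frac{Tx_n-x_n}{\|Tx_n-x_n\|}
$$
*reaches $F(T)$ in finitely many steps.*

**Remark 3.2.** In Theorem BWWX, the additional displacement is aimed along $Tx_n-x_n$, and the fixed point reached is unspecified. In Theorem 3.1, the errors are fixed before $T$ is given, and the limit is the Bregman-nearest fixed point. For errors satisfying (3.1) and $C=E$, Theorem 3.1 also enlarges the class of mappings in [7, Theorem 3.1] and allows positive parameters that decay arbitrarily fast.

We next identify all universal sequences in the classical spaces. Every counterexample to (1.1) below uses $\theta_n\equiv1$, which is an admissible choice in [7].

**Theorem 3.3.** *Let $f=\|\cdot\|^q/q$, where one of the following holds:*

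(a) *$E$ is an infinite-dimensional Hilbert space and $q=2$;*

(b) *$E=\ell_p$ or $L_p[0,1]$, with $2\le p<\infty$ and $q=p$;*

(c) *$E=L_p[0,1]$, with $1<p<2$ and $q=2$.*

*A sequence $e_n\to0$ is universal if and only if*
$$
\sum_{n:\,e_n\in K}\|e_n\|^q=\infty\quad\text{for every open cone }K. \tag{3.2}
$$

*Proof.* Since $f$ is $q$-convex, (3.2) implies (3.1). It remains to prove necessity.

Firstly, we show that for every $x\in E$, $t>0$, and closed subspace $Y$ of finite codimension,
$$
D_f(x+tw,x)\le t^q\quad\text{for some }w\in Y\text{ with }\|w\|=1. \tag{3.3}
$$
This is clear in case (a), and in every case if $x=0$.

In case (b), choose unit vectors $w_k\in Y$ supported on $\{k,k+1,\dots\}$ or on $[0,1/k]$, respectively. They tend to zero weakly and almost everywhere. The Brezis–Lieb lemma [22] gives $\|x+tw_k\|^p\to\|x\|^p+t^p$, so $D_f(x+tw_k,x)\to t^p/p$.

In case (c), let $\xi_1,\dots,\xi_k\in E^*$ have common kernel $Y$. By Lyapunov's convexity theorem, there is a measurable $\varepsilon:[0,1]\to\{-1,1\}$ with $\int\varepsilon|x|^p=0$ and $\int\varepsilon x\xi_i=0$ for all $i$. Then $w=\varepsilon x/\|x\|$ lies in $Y$, and $\langle\nabla f(x),w\rangle=0$. With $\tau=t/\|x\|$,
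$$
\|x+tw\|^2=\|x\|^2\Big(\frac{|1+\tau|^p+|1-\tau|^p}{2}\Big)^{2/p}\le\|x\|^2(1+\tau^2)=\|x\|^2+t^2.
$$
This proves (3.3).

Secondly, suppose that the sum in (3.2) is finite for an open cone $K_0$. Choose unit vectors $u\in K_0$ and $u^*\in E^*$ with $\langle u^*,u\rangle=1$. For small $\delta\in(0,1]$, the closed convex cone
$$
K=\{h:\|h-\langle u^*,h\rangle u\|\le\delta\langle u^*,h\rangle\}
$$
is contained in $K_0\cup\{0\}$. Moreover, $u\in\operatorname{int}K$, and $\|h\|\le2\langle u^*,h\rangle$ for $h\in K$. Define
$$
t_n=\begin{cases}3\|e_n\|+2^{-n},&e_n\in K,\\0,&e_n\notin K.\end{cases}
$$
Then $S=\sum t_n^q<\infty$. Let $x_0=0$ and $B=\{z:D_f(z,x_0)\le S\}$. For large $R$, the ball $F=B(Ru,1)$ is disjoint from $B$ and is contained in $z+K$ for every $z\in B$.

Thirdly, we run (1.1) with $\theta_n\equiv1$ and define $T$ at the points $v_n$ as they occur, maintaining
$$
D_f(x_n,x_0)\le\sum_{k<n}t_k^q. \tag{3.4}
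$$
If $v_n$ has occurred before, then $P_{n+1}=P_n$ and $x_{n+1}=x_n$, so suppose that it is new.

If $e_n\notin K$, put $z=x_n$. Then $v_n\notin z+K$.

If $e_n\in K$, let $Y$ be the common kernel of $u^*$, of $\nabla f(x_n)-\nabla f(x_0)$, and of the functionals $a_T(v_k)$, $k<n$. Put $z=x_n+t_nw$, with $w$ given by (3.3) for $x=x_n$ and $t=t_n$. Again $v_n\notin z+K$, because
$$
\|e_n-t_nw\|>2\|e_n\|\ge2\langle u^*,e_n-t_nw\rangle .
$$

In both cases $z\in P_n$, and (2.2) gives
$$
D_f(z,x_0)=D_f(x_n,x_0)+D_f(z,x_n)\le\sum_{k\le n}t_k^q.
$$
Hence $F\subset z+K$, and in particular $v_n\notin F$. Set $Tv_n=\operatorname{proj}^f_{z+K}v_n\ne v_n$. By (2.3), the half-space $H(v_n,Tv_n)$ contains $z+K$. It therefore contains $F$, and $z\in P_{n+1}$. This proves (3.4) for $n+1$.

Finally, set $T=\operatorname{proj}^f_F$ at all remaining points. Then $T$ is quasi-Bregman nonexpansive and $F(T)=F$. All iterates lie in the closed set $B$, which misses $F$. ∎

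The next obstruction applies to every cofinite $f$ satisfying (A), and a single mapping defeats all errors of the prescribed size. Recall that if $\ell_q$ is *finitely representable* in $E$, then for each $m$ there is a linear map $A:\ell_q^m\to E$ with $\|y\|_q\le\|Ay\|\le2\|y\|_q$.

**Theorem 3.4.** *Let $f$ satisfy (A) and be cofinite, and let $\ell_q$ be finitely representable in $E$, where $1\le q<\infty$. Let $\{\sigma_n\}$ be positive and nonincreasing, with $\sum\sigma_n^q<\infty$. Then there are $x_0\in E$ and a quasi-Bregman nonexpansive $T:E\to E$, whose fixed point set is a ball of radius one, with the following property. For $\theta_n\equiv1$ and every sequence with $\|e_n\|\le\sigma_n$, the iterates (1.1) converge to a point outside $F(T)$.*

*Proof.* Firstly, we reserve some subspaces. Let $t_n=18\sigma_n$. Choose $0=N_0<N_1<\cdots$ so that $\sum_{n\ge N_j}t_n^q\le2^{-jq}$ for $j\ge1$. Then
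$$
\rho=2\sum_{j\ge0}\Big(\sum_{N_j\le n<N_{j+1}}t_n^q\Big)^{1/q}<\infty .
$$
For each $j$, take a map $A_j:\ell_q^{m_j}\to E$ as above, with $m_j$ large. Assign to the indices $n\in[N_j,N_{j+1})$ pairwise disjoint groups of $n+2$ coordinates. Let $W_n$ be the image under $A_j$ of the vectors supported on the group of $n$. Then $\dim W_n=n+2$. Disjointness of supports within each block gives
$$
\Big\|\sum_{k<n}t_kw_k\Big\|\le\rho\quad\text{for all }n\text{ and all unit vectors }w_k\in W_k. \tag{3.5}
$$
Choose $L>0$ bounding $\|\nabla f\|$ on $B(0,\rho)$, and unit vectors $u\in E$, $u^*\in E^*$ with $\langle u^*,u\rangle=1$. Put $x_0=\nabla f^*(-4Lu^*)$, so that
$$
D_f(x,x_0)=f(x)+4L\langle u^*,x\rangle+\text{constant}. \tag{3.6}
$$

Secondly, we construct half-spaces $H_n$ with normals $a_n$, and unit vectors $w_n\in W_n\cap\ker u^*$. Write
$$
P_n=\bigcap_{k<n}H_k,\qquad x_n=\operatorname{proj}^f_{P_n}x_0,\qquad z_n=\sum_{k<n}t_kw_k .
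$$
We maintain $z_n\in P_n$, which is trivial for $n=0$.

At step $n$, choose a unit vector $w_n\in W_n$ annihilated by the $n+1$ functionals $u^*,a_0,\dots,a_{n-1}$. Replacing $w_n$ by $-w_n$ if necessary, we have
$$
d_n:=\|z_{n+1}-x_n\|\ge t_n .
$$
Since $z_{n+1}\in P_n\cap\ker u^*$, the minimality of $x_n$, together with (3.5) and (3.6), yields
$$
4L\langle u^*,x_n\rangle\le f(z_{n+1})-f(x_n)\le\langle\nabla f(z_{n+1}),z_{n+1}-x_n\rangle\le Ld_n .
$$
Choose a unit functional $b_n$ with $\langle b_n,z_{n+1}-x_n\rangle=d_n$, and put $a_n=b_n+2u^*$. Then
$$
\|a_n\|\le3,\qquad\langle a_n,u\rangle\ge1,\qquad
\langle a_n,z_{n+1}-x_n\rangle=d_n-2\langle u^*,x_n\rangle\ge\frac{d_n}{2}\ge9\sigma_n. \tag{3.7}
$$
Define $H_n=\{z:\langle a_n,z-x_n\rangle\ge9\sigma_n\}$. Then $z_{n+1}\in P_{n+1}$, as required.

Thirdly, we define $T$. Since $D_f(x_n,x_0)\le D_f(z_n,x_0)$ and $\{z_n\}$ is bounded, $r=\sup\|x_n\|$ is finite. For $m>n$ we have $x_m\in H_n$, so $\|x_m-x_n\|\ge3\sigma_n$. As $\{\sigma_n\}$ is nonincreasing, the balls $U_n=B(x_n,\sigma_n)$ are pairwise disjoint. Also $U_n\cap H_n=\emptyset$, because $\|a_n\|\le3$.

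Let $R=3(r+1)+9\sigma_0$ and $F=B(Ru,1)$. By (3.7), $F\subset H_n$ for every $n$, so $F$ misses every $U_n$. For $v\in U_n$, use Lemma 2.6 to choose $Tv\neq v$ with $H(v,Tv)=H_n$. Elsewhere, put $T=\operatorname{proj}^f_F$. Then $T$ is quasi-Bregman nonexpansive and $F(T)=F$.

Finally, let $\|e_n\|\le\sigma_n$. By induction, (1.1) evaluates $T$ in $U_n$ at step $n$, obtains the half-space $H_n$, and produces the point $x_{n+1}$ constructed above. The limit, which exists by Lemma 2.8, has norm at most $r<R-1$. It is therefore outside $F$. ∎

Theorems 3.1 and 3.4 give a sharp threshold, which is attained by random errors.

**Corollary 3.5.** *Let $E$ be separable, with $\ell_q$ finitely representable in $E$, and let $f$ satisfy (A) and be cofinite and $q$-convex. Let $\{\sigma_n\}$ be a positive nonincreasing null sequence. Let $\xi_n$ be independent, identically distributed random vectors whose law has support $B(0,1)$. The following are equivalent:*

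(i) *some universal sequence satisfies $\|e_n\|\le\sigma_n$ for all $n$;*

(ii) *$\{\sigma_n\xi_n\}$ is almost surely universal;*

(iii) $\sum\sigma_n^q=\infty$.

*Proof.* Clearly (ii) implies (i), and (i) implies (iii) by Theorem 3.4. Assume (iii).

Choose countably many open balls $V_i\subset\{x:1/2<\|x\|<1\}$ such that every open cone contains one of them. For each $i$, the variables $\sigma_n^q\mathbf 1_{\{\xi_n\in V_i\}}$ are independent, nonnegative, and uniformly bounded, and their expectations have infinite sum. Hence their sum is almost surely infinite. Almost surely this holds for all $i$ at once, and then $e_n=\sigma_n\xi_n$ satisfies (3.2). Since $f$ is $q$-convex, Theorem 3.1 applies. ∎

**Remark 3.6.** By Dvoretzky's theorem [23], $\ell_2$ is finitely representable in every infinite-dimensional Banach space, so Theorem 3.4 applies to all such $E$ with $q=2$. By the Maurey–Pisier theorem [24], one may also take for $q$ the infimum of the cotypes of $E$, when it is finite.

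Corollary 3.5 covers $\ell_p$ and $L_p[0,1]$ for all $1<p<\infty$, with $f=\|\cdot\|^2/2$ and $q=\max\{2,p\}$. In these spaces the errors $(n+1)^{-1/q}\xi_n$ are almost surely universal, whereas no errors of order $n^{-s}$ with $s>1/q$ are.

We now determine how far the assumption on the fixed point set can be relaxed.

**Theorem 3.7.** *Let $E$ be separable, let $f$ satisfy (A) and be cofinite, and let $F\subset E$ be nonempty, closed, and convex. The following are equivalent:*

(i) *there is a sequence $e_n\to0$ such that (1.1) converges strongly to $\operatorname{proj}^f_Fx_0$ for every quasi-Bregman nonexpansive $T:E\to E$ with $F(T)=F$, every $x_0$, and all $\theta_n\in(0,1]$;*

(ii) *$F$ has nonempty interior or is a closed hyperplane.*

*Proof.* Proposition 2.4 and Theorem 3.1 show that (ii) implies (i). Suppose that (ii) fails, fix any sequence $\{e_n\}$, and let $\theta_n\equiv1$. By Lemma 2.8, it suffices to find $T$, $x_0$, and $w\in\bigcap_nP_n$ such that
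$$
D_f(w,x_0)<\inf_{z\in F}D_f(z,x_0). \tag{3.8}
$$

*Case 1: $F$ is properly contained in a closed hyperplane $\Pi=\{z:\langle\xi,z\rangle=s\}$.* Choose $w\in\Pi\setminus F$. Inequality (3.8) holds for all $x_0$ near $w$: as $x_0\to w$, its left side tends to zero, while total convexity keeps its right side away from zero. Choose such an $x_0$ with $\langle\xi,x_0\rangle$ outside the countable set
$$
\Lambda=\{s-\langle\xi,e_m\rangle:m\ge0\}.
$$
For $v\notin\Pi$, choose $s(v)\notin\Lambda$ strictly between $s$ and $\langle\xi,v\rangle$. By Lemma 2.6, we may choose $Tv$ so that $H(v,Tv)$ is the half-space containing $\Pi$ with boundary $\{z:\langle\xi,z\rangle=s(v)\}$. On $\Pi$, put $T=\operatorname{proj}^f_F$. Then $T$ is quasi-Bregman nonexpansive and $F(T)=F$.

Suppose that $\langle\xi,x_k\rangle\notin\Lambda$ for $k\le n$. Then $v_0,\dots,v_n\notin\Pi$. Hence $P_{n+1}=\{z:\langle\xi,z\rangle\in I\}$, where $I$ is a closed interval containing $s$ and having no endpoint in $\Lambda$. The projection $x_{n+1}$ is either $x_0$ or a boundary point of $P_{n+1}$, so $\langle\xi,x_{n+1}\rangle\notin\Lambda$. By induction, $w\in\Pi\subset P_n$ for all $n$.

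*Case 2: $F$ has empty interior and lies in no closed hyperplane.* Fix $\bar z\in F$ and put $G=F-\bar z$. We claim that the closed set $G+[-e,e]$ has empty interior for every $e\in E$.

If $e\in\operatorname{span}G$, write $e=t(g-g')$ with $t\ge0$ and $g,g'\in G$. Then
$$
G+[-e,e]\subset(1+2t)G-t(g+g'),
$$
and the right side has empty interior. If $e\notin\operatorname{span}G$, there is a linear functional equal to $0$ on $G$ and to $1$ at $e$. It is bounded on $G+[-e,e]$. If that set had an interior point, the functional would be continuous, and $F$ would lie in a closed hyperplane. This proves the claim.

For $v\notin F$, let $M_v=\{y:v\in F+[0,y-\bar z]\}$ and $e=v-\bar z$. Each $y\in M_v$ satisfies $y-\bar z=(e-g)/t$ for some $g\in G$ and $t\in(0,1]$. Since $0\in G$,
$$
M_v\subset\bigcup_{k\ge1}\big(\bar z-k(G+[-e,e])\big).
$$
Thus $M_v$ is meager.

Choose $x_0\notin F$ and a closed ball $V_0$ about $x_0$, of positive radius, all of whose points satisfy (3.8). We define $T$ along the run, together with nested closed balls $V_n\subset P_n$ of positive radius. Put $Tz=z$ on $F$. If $v_n\in F$ or $v_n$ has occurred before, then $P_{n+1}=P_n$, and we keep $V_{n+1}=V_n$.

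Otherwise, Baire's theorem gives $y\in\operatorname{int}V_n\setminus M_{v_n}$. Let $Tv_n$ be the Bregman projection of $v_n$ onto $F+[0,y-\bar z]$. This closed convex set contains $F$ and $y$, but not $v_n$. By (2.3), we have $F\subset H(v_n,Tv_n)$ and $D_f(y,Tv_n)<D_f(y,v_n)$. Hence a small ball $V_{n+1}$ about $y$ lies in $V_n\cap P_{n+1}$.

Put $T=\operatorname{proj}^f_F$ at all remaining points. Then $T$ is quasi-Bregman nonexpansive and $F(T)=F$. By weak compactness, the balls $V_n$ have a common point $w$, which has the required properties. ∎

Chen et al. also considered a Halpern-type algorithm [7, (3.28)]. With the conventions of Remark 2.7 and $\gamma_n=\alpha_n\beta_n$, it replaces the middle lines of (1.1) by
$$
\begin{aligned}
y_n&=\nabla f^*\big(\gamma_n\nabla f(x_0)+(\alpha_n-\gamma_n)\nabla f(Tv_n)+(1-\alpha_n)\nabla f(v_n)\big),\\
P_{n+1}&=\{z\in P_n:D_f(z,y_n)\le(1-\gamma_n)D_f(z,v_n)+\gamma_nD_f(z,x_0)\}.
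\end{aligned}\tag{3.9}
$$
For this algorithm, nonzero errors do not replace closedness.

**Proposition 3.8.** *Let $f$ satisfy (A), let $\alpha_n\in(0,1]$ and $\beta_n\in(0,1)$, and let $e_n\to0$ with all $e_n\ne0$. For every nonempty closed convex $F$ and $x_0\notin F$, there is a quasi-Bregman nonexpansive $T$ with $F(T)=F$ for which (3.9) gives $x_n=x_0$ for all $n$.*

*Proof.* For a function $\lambda:E\to(0,1]$, define $T$ by
$$
\nabla f(Tv)=(1-\lambda(v))\nabla f(v)+\lambda(v)\nabla f(\operatorname{proj}^f_Fv).
$$
By (2.3) and (2.5), $T$ is quasi-Bregman nonexpansive and $F(T)=F$. It suffices to arrange that
$$
D_f(x_0,y_n)\le(1-\gamma_n)D_f(x_0,v_n)\qquad\text{when }v_n=x_0+e_n .
$$
With $\lambda(v_n)$ replaced by $0$, this inequality is strict, by (2.1), the strict convexity of $f^*$, and $v_n\ne x_0$. By the continuity of $f^*$, it holds for all sufficiently small $\lambda(v_n)>0$. Each point occurs only finitely often among the $x_0+e_n$, so these requirements can be met simultaneously. ∎

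## 4. Conclusions

The errors in the Mann-type algorithm of [7] can themselves produce convergence. Under (3.1), they replace closedness for all locally pointed mappings and make a positive lower bound on the parameters unnecessary. In the spaces of Theorem 3.3, the universal error sequences are exactly those that fail to be $q$-summable in every open cone. For cofinite $f$ on a separable space, errors make closedness unnecessary precisely when the fixed point set has an interior point or is a closed hyperplane. Nonzero errors have no such effect on the Halpern-type algorithm with positive anchor weights.

Two questions are not settled here. Our necessity proofs for the size of the errors use infinite dimension, so they do not give the threshold in $\mathbb R^d$. Also, we do not know whether the cone condition (3.2) is necessary under the more general hypotheses of Corollary 3.5.
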